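# ACCELERATED PROXIMAL ALTERNATING MAXIMIZATION FOR L1-PCA: CONVERGENCE RATES AND LOCAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated proximal alternating maximization (APAM) method of Wang, Liu, and So is known to converge to a critical point of the $\ell_1$-PCA problem. We sharpen this result in three ways, without changing the method. First, we enlarge the range of step sizes and prove linear convergence. This holds for all data when one component is sought, and for almost all *spread* data in general. Gaussian samples of modest size are spread with high probability. Second, under explicit step-size conditions, we show that for almost all spread data the limit is a strict local maximizer, whose sign pattern is found in finitely many steps. No noise, damping, or random initialization is needed. Third, we show that the exceptional data cannot be removed. In particular, APAM converges linearly for all data only in the case of one component, and with $3n$ components its error can decay like $k^{-1/(2^{n+1}-2)}$.

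**Index Terms**: $\ell_1$-PCA, extrapolation, local maximizer, saddle avoidance, convergence rate

## 1. INTRODUCTION

Principal component analysis (PCA) summarizes samples $x_1,\dots,x_N\in\mathbb R^D$ by $K$ orthonormal directions. Its quadratic objective gives outliers a large influence, which has led to the study of the *$\ell_1$-PCA* problem

$$\max_{B\in\mathbb R^{D\times K}}\ \|X^TB\|_1\quad\text{s.t.}\quad B^TB=I. \tag{1.1}$$

Here $X=[x_1,\dots,x_N]$, the norm is entrywise, and $1\le K<D$.

Kwak [9] and Nie *et al.* [14] gave fixed-point methods for (1.1) with subsequential convergence, and Markopoulos *et al.* [12] gave a combinatorial local search. Wang, Liu, and So [17] introduced APAM, which has step sizes $\alpha,\beta$ and an extrapolation parameter $\theta$. They showed that its iterates converge to a critical point when $\alpha\theta L<1$ and $\beta\theta L\le1$, where $L=\|X\|$, and they asked for the rate.

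Later, the same authors [18] replaced the box constraint in APAM by a sign constraint. They proved that this formulation has Kurdyka-Łojasiewicz (KŁ) exponent $1/2$ and that the resulting method converges linearly. Its limit is critical for (1.1) under a condition that is checked after the run. Yang [19] proved finite-step convergence of sign-based methods to first-order points, partly under rank assumptions on the iterates. Kim and Klabjan [8] state local optimality for a fixed-point method with $K=1$, although [18] points out that their argument treats the objective as smooth.

These analyses rely on the finiteness of the set of sign matrices and do not cover APAM. Moreover, the criticality guaranteed in [17] is weak. For $K=1$, even the global *minimizers* of the objective are critical. One would like to exclude such limits by the center-stable manifold argument of Lee *et al.* [10]. That argument needs preimages of null sets under the iteration map to be null. Davis and Drusvyatskiy [4] obtain this for proximal methods by damping, and Muşat and Boumal [13] obtain it for gradient descent with generic step sizes. Stochastic methods can rely on noise instead [15]. For APAM the property fails, because clipping sends open sets of states into faces of the box.

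In this work, we prove the following about APAM itself (Theorem 3.7 and Section 4).

- It converges whenever $\theta^2\alpha\beta L^2<2$. The convergence is linear for all $X$ if $K=1$, and for almost every spread $X$ (Definition 2.1) if $K\ge2$.
- Fix the initial point and exclude countably many values of $\alpha$. For almost every spread $X$, the limit is a **strict local maximizer** of (1.1). For $K\le2$ this needs no further restriction on the step sizes (with $A^0\ne0$ if $K=2$). For general $K$ it holds if $\alpha$ is large enough, or if $\beta$ is small enough and the signs are initialized from $B^0$.
- For every $K\ge2$ there are data on which the convergence is sublinear, and no polynomial rate is valid for all $K$. Thus the exponent $1/2$ of [18] does not carry over to the box formulation.

The main new step is Lemma 3.6. It shows that the samples which end up clipped supply the degrees of freedom that clipping removes. Its proof specializes $\alpha$ to zero by means of a valuation, which is an algebraic counterpart of the generic step-size idea in [13].

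We write $b_j$ for the $j$-th column of $B$ and set $\operatorname{sgn}(0)=0$. For a set $Z$ of index pairs, $G_Z$ is the matrix $G$ with its entries outside $Z$ set to zero. If $M$ has full column rank, then $\operatorname{polar}(M)=M(M^TM)^{-1/2}$. Linear convergence means an error of $O(\rho^k)$ for some $\rho<1$. The symbol $\asymp$ denotes equality up to positive constant factors.

## 2. ACCELERATED PAM AND SPREAD DATA

Let $\mathcal A=[-1,1]^{N\times K}$, $\mathcal B=\{B:B^TB=I\}$, and $H(A,B)=\langle XA,B\rangle$. Problem (1.1) amounts to minimizing $\Psi=-H+\delta_{\mathcal A}+\delta_{\mathcal B}$, where $\delta$ denotes an indicator function. The manifold $\mathcal B$ has dimension $m=DK-K(K+1)/2$, and its normal space at $B$ is $\{BS:S=S^T\}$. We write $\Pi_B$ for the projector onto its tangent space and $\Pi_{\mathcal A}$ for entrywise clipping.

---
**Algorithm 1** APAM [17]

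**Input:** $\alpha,\beta>0$, $\theta\in[0,1]$, $A^0\in\mathcal A$, $B^{-1}=B^0\in\mathcal B$. For $k=0,1,\dots$:

1. Set $Y^k=B^k+\theta(B^k-B^{k-1})$.
2. Set $A^{k+1}=\Pi_{\mathcal A}[A^k+\alpha X^TY^k]$.
3. Factor $M^k:=B^k+\beta XA^{k+1}$ as $B^{k+1}P^k$ with $B^{k+1}\in\mathcal B$ and $P^k\succeq0$.

---

In Step 3, $B^{k+1}$ is a nearest point to $M^k$ in $\mathcal B$.

For $(A,B)\in\mathcal A\times\mathcal B$, let $Z=\{(i,j):x_i^Tb_j=0\}$. The pair is *critical* if $0\in\partial\Psi(A,B)$. This means that

$$A=\operatorname{sgn}(X^TB)\ \text{ off } Z,\qquad XA=BS\ \text{ for a symmetric } S.$$

Let $\mathcal M=\{A'\in\mathbb R^{N\times K}:A'=A\text{ off }Z\}\times\mathcal B$. The gradient of $H$ on $\mathcal M$ is $\nabla H=((X^TB)_Z,\Pi_B(XA))$. Its Hessian form at the critical point is

$$(E,V)\mapsto 2\langle E,X^TV\rangle-\operatorname{tr}(VSV^T),\qquad E=E_Z,\quad V=\Pi_BV. \tag{2.1}$$

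We call the critical point *nondegenerate* if (2.1) is nonsingular and $|A_{ij}|<1$ on $Z$. As in [19, Lemma 2.1], expanding the square gives

$$\langle BS,B'\rangle=\operatorname{tr}S-\tfrac12\operatorname{tr}\big((B'-B)S(B'-B)^T\big)\qquad(B'\in\mathcal B). \tag{2.2}$$

Let $\mathcal Y$ be the set of $D\times K$ matrices whose singular values lie in $[1,3]$. By the triangle inequality, it contains every $Y^k$. It also contains $\mathcal B$.

**Definition 2.1.** The matrix $X$ is *$\mu$-spread* if, for each $Y\in\mathcal Y$, there are $K$ samples $x_i$ such that all entries of $Y^Tx_i$ have modulus at least $\mu$ and the vectors $\operatorname{sgn}(Y^Tx_i)$ are linearly independent. It is *spread* if this holds for some $\mu>0$.

Spread matrices form an open set, and appending arbitrary outliers preserves the property. For $K=1$, being spread just means $\operatorname{rank}X=D$.

Finally, we record the most recent clipped value of each entry. Set $\tilde A^0=A^0$ and

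$$\tilde A^{k+1}_{ij}=\begin{cases}A^{k+1}_{ij}&\text{if }|A^{k+1}_{ij}|=1,\\ \tilde A^k_{ij}&\text{otherwise.}\end{cases}$$

## 3. CONVERGENCE ANALYSIS OF APAM

The first three lemmas concern convergence and its rate. We use the Lyapunov function of [17] under the weaker condition

$$\theta^2\alpha\beta L^2<2. \tag{3.1}$$

**Lemma 3.1 (Convergence).** *Under (3.1), the iterates converge to a critical point $(A^*,B^*)$. They converge linearly if, for some $c>0$ and all feasible points near the limit,*

$$\Psi-\Psi(A^*,B^*)\le c\operatorname{dist}(0,\partial\Psi)^2. \tag{3.2}$$

*Proof.* Put $a_k=\|A^k-A^{k-1}\|_F$ and $d_k=\|B^k-B^{k-1}\|_F$. Since $\mathcal A$ is convex, Step 2 gives $\alpha\langle X^TY^k,A^{k+1}-A^k\rangle\ge a_{k+1}^2$. Step 3 gives $2\beta\langle XA^{k+1},B^{k+1}-B^k\rangle\ge d_{k+1}^2$.

Choose $\gamma\in(\theta^2\alpha L^2/2,\,1/\beta)$. Let $\Theta(A,B,B')=\Psi(A,B)+\frac\gamma2\|B-B'\|_F^2$ and $C^k=(A^k,B^k,B^{k-1})$. Then

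$$\Theta(C^k)-\Theta(C^{k+1})\ge\frac{a_{k+1}^2}{\alpha}-\theta La_{k+1}d_k+\frac\gamma2d_k^2+\frac{1/\beta-\gamma}{2}d_{k+1}^2\ge\rho\|C^{k+1}-C^k\|_F^2$$

for some $\rho>0$, because the quadratic form is positive definite. The optimality conditions of the two steps give

$$\Big(X^T(Y^k-B^{k+1})-\tfrac1\alpha(A^{k+1}-A^k),\ -\tfrac1\beta(B^{k+1}-B^k)\Big)\in\partial\Psi(A^{k+1},B^{k+1}). \tag{3.3}$$

So both $\Psi$ and $\Theta$ have subgradients of size $O(\|C^{k+1}-C^k\|_F)$ at the new iterate. The function $\Theta$ is semialgebraic and continuous on its compact domain. By [1, Theorem 2.9], these properties imply convergence to a critical point.

Let $e_k=\Theta(C^k)-\Psi(A^*,B^*)\ge0$. Under (3.2), for large $k$ we have $e_{k+1}\le c'\|C^{k+1}-C^k\|_F^2\le (c'/\rho)(e_k-e_{k+1})$. Hence $e_k$ decays geometrically, and so do the step lengths. ∎

**Lemma 3.2 (Generic Nondegeneracy).** *For almost every spread $X$, all critical points are nondegenerate. For each $\beta$ and almost every spread $X$, the matrix $I+\beta S$ is nonsingular at all critical points.*

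*Proof.* Fix $Z$ and the signs off $Z$, and hence $\mathcal M$. There are finitely many choices. As $X$ is spread, we need only consider those in which the sign rows not meeting $Z$ span $\mathbb R^K$.

For fixed $(A,B)\in\mathcal M$, the linear map $X\mapsto\nabla H(A,B)$ is onto. Indeed, the samples whose rows meet $Z$ can prescribe $(X^TB)_Z$, and the other samples can then prescribe $XA$. Hence $\mathcal C=\{(X,A,B):\nabla H=0\}$ is a semialgebraic vector bundle over $\mathcal M$ of total dimension $DN$. By Sard's theorem, almost every $X$ is a regular value of the projection $\mathcal C\to\mathbb R^{D\times N}$. For such $X$, the form (2.1) is nonsingular.

The subset of $\mathcal C$ where $|A_{ij}|=1$ for some $(i,j)\in Z$ has dimension less than $DN$. So does the subset where $\det(I+\beta B^TXA)=0$, since on each fiber this polynomial equals $1$ at $X=0$. Both subsets project to null sets. ∎

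**Lemma 3.3 (Error Bound).** *Inequality (3.2) holds near every nondegenerate critical point. If $K=1$, it holds near every critical point.*

*Proof.* Write $\Psi^*=\Psi(A^*,B^*)$. In the first case, at nearby feasible points outside $\mathcal M$, some entry off $Z$ lies in $(-1,1)$. So $\operatorname{dist}(0,\partial\Psi)$ is bounded away from zero there. At nearby points of $\mathcal M$, this distance equals $\|\nabla H\|$, which is comparable to the distance $r$ from $(A^*,B^*)$. Since $|\Psi-\Psi^*|=O(r^2)$ on $\mathcal M$, (3.2) follows.

For $K=1$, the matrix $S=H(A^*,B^*)$ is a scalar. Let $q=-H+\frac S2(\|B\|^2-1)+\delta_{\mathcal A}$ on $\mathbb R^N\times\mathbb R^D$. A quadratic plus the indicator of a polyhedron has KŁ exponent $1/2$ [11, Corollary 5.2], so $q$ satisfies the analogue of (3.2). On $\mathcal A\times\mathcal B$ we have $q=\Psi$ and $\nabla_Bq=-\Pi_B(XA)+(\Psi-\Psi^*)B$. Therefore

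$$\Psi-\Psi^*\le c\operatorname{dist}(0,\partial\Psi)^2+c(\Psi-\Psi^*)^2.$$

Near $(A^*,B^*)$, the last term can be absorbed into the left side. ∎

KŁ exponents of piecewise linear-quadratic functions on the sphere are also studied in [3].

We now turn to the quality of the limit. We need the condition

$$\operatorname{rank}\tilde A^k\ge K-1\quad\text{for all }k\ge1. \tag{R}$$

It resembles the rank assumptions in [19], but it can be guaranteed before the run.

**Lemma 3.4 (Rank of the Clipped Values).** *Each of the following implies (R).*

- **(C1)** *$K=1$, or $K=2$ and $A^0\neq0$.*
- **(C2)** *$X$ is $\mu$-spread and $\alpha\ge2/\mu$.*
- **(C3)** *$X$ is $\mu$-spread, $A^0=\operatorname{sgn}(X^TB^0)$, and $\beta\le\mu/(4nL^2\sqrt{NK})$, where $n=\lceil4/(\alpha\mu)\rceil$.*

*Proof.* If $A^0\ne0$, then $\tilde A^k\ne0$, which settles (C1). Under (C2), the $K$ samples associated with $Y^k$ give $K$ independent sign rows of $A^{k+1}$.

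Under (C3), take the $K$ samples associated with $B^k$. Every step satisfies $d_{l+1}\le2\beta\|XA^{l+1}\|_F\le2\beta L\sqrt{NK}$. Hence $|x_i^T(y^l_j-b^k_j)|\le\mu/2$ whenever $\max\{0,k-n+1\}\le l\le k$. Each of these iterations pushes $A_{ij}$ towards $\operatorname{sgn}(x_i^Tb_j^k)$ by at least $\alpha\mu/2$ before clipping. Either there are $n$ such iterations, or $A^0_{ij}$ already equals that sign. So $A^{k+1}$ again has $K$ independent sign rows. ∎

Given $Z$, let $\mathcal I$ be the set of rows meeting $Z$, and let $X_{\mathcal I}$ collect the corresponding samples. The operator $\mathcal JB=X(X^TB)_Z$ is self-adjoint and positive semidefinite, and it depends only on $X_{\mathcal I}$. Define

$$F^k=XA^k-\alpha\theta\mathcal JB^{k-1},$$

$$\Phi_Z(X_{\mathcal I},F,B)=\Big(X_{\mathcal I},\ F+\alpha\mathcal JB,\ \operatorname{polar}\big(B+\beta F+\alpha\beta(1+\theta)\mathcal JB\big)\Big).$$

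The samples outside $\mathcal I$ affect the state $F^k$ but do not appear in the map $\Phi_Z$.

**Lemma 3.5 (Instability).** *Suppose that the iterates converge to a nondegenerate critical point with $I+\beta S$ nonsingular. Then $(X_{\mathcal I},F^k,B^k)$ is eventually an orbit of $\Phi_Z$, and $\Phi_Z$ is analytic near its limit. Unless $Z=\emptyset$ and $S\succ0$, the derivative of $\Phi_Z$ at the limit has an eigenvalue greater than $1$.*

*Proof.* Off $Z$, the entries of $X^TY^k$ have nonzero limits, so those of $A^k$ are eventually constant signs. On $Z$, clipping eventually stops. Thus $A^{k+1}=A^k+\alpha(X^TY^k)_Z$ for large $k$. This gives $XA^{k+1}=F^k+\alpha(1+\theta)\mathcal JB^k$ and $F^{k+1}=F^k+\alpha\mathcal JB^k$. Moreover, $I+\beta S=\lim P^k$ is positive definite, so the polar map is analytic near $\lim M^k$.

Write $\Pi=\Pi_{B^*}$. On the tangent space at $B^*$, the operator $\mathcal PV=\Pi(V(I+\beta S))$ is self-adjoint and positive definite. Differentiating $M=BP$ shows that the polar map has derivative $\mathcal P^{-1}\Pi$ at $\lim M^k$. Consequently, $(0,\alpha\mathcal JV/(\lambda-1),V)$ is an eigenvector with eigenvalue $\lambda\ne1$ whenever $V\ne0$ lies in the kernel of

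$$\mathcal G(\lambda)=\lambda\mathcal P-\mathrm{Id}-\alpha\beta\Big(1+\theta+\frac1{\lambda-1}\Big)\Pi\mathcal J. \tag{3.4}$$

This self-adjoint operator is positive definite for large $\lambda$. By continuity, it suffices to find a negative direction for $\lambda$ slightly above $1$.

If $Z\neq\emptyset$, the nonsingularity of (2.1) yields a tangent $V$ with $(X^TV)_Z\ne0$. Then $\langle V,\mathcal G(\lambda)V\rangle\to-\infty$ as $\lambda\downarrow1$.

Suppose that $Z=\emptyset$ and $Sw=\nu w$ with $w\ne0$ and $\nu\le0$. Take $V=uw^T$, where $u\ne0$ is orthogonal to the columns of $B^*$. The nonsingularity of (2.1) excludes $\nu=0$. So $\langle V,\mathcal G(\lambda)V\rangle=(\lambda(1+\beta\nu)-1)\|V\|_F^2<0$ for $\lambda$ near $1$. ∎

It remains to show that the earlier, clipped iterations do not force the state onto a center-stable manifold. Let $\mathbb F$ be the countable field generated by $\beta$, $\theta$, and the entries of $A^0$. Write $\operatorname{td}_{\mathbb F}$ for the transcendence degree of a tuple over $\mathbb F$. A point of an irreducible variety defined over $\mathbb F$ is *generic* if its transcendence degree equals the dimension of the variety. A polynomial over $\mathbb F$ that vanishes at such a point vanishes on the whole variety.

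**Lemma 3.6 (No Loss of Dimension).** *Let $\alpha$ be transcendental over $\mathbb F$, let $\operatorname{td}_{\mathbb F(\alpha)}(X,B^0)=DN+m$, and assume (R). Then every $M^k$ has full column rank. If the rows of $A^k$ outside $\mathcal I$ are sign vectors that span $\mathbb R^K$, then*

$$\operatorname{td}_{\mathbb F(\alpha)}(X_{\mathcal I},F^k,B^k)=D|\mathcal I|+DK+m.$$

*Proof.* The hypotheses make $\alpha$ transcendental over $\mathbb F(X,B^0)$. By Chevalley's extension theorem [6, Theorem 3.1.1], there is a valuation ring $\mathcal O$ of $\mathbb R$ that contains $\mathbb F(X,B^0)[\alpha]$ and has $\alpha$ in its maximal ideal. A bar denotes reduction modulo that ideal. The field $\mathbb F(X,B^0)$ embeds in the residue field.

We prove by induction that $A^k$ and $B^k$ have entries in $\mathcal O$, and that

$$\bar A^k=\tilde A^k,\qquad\operatorname{td}_{\mathbb F}(X,\bar B^k)=DN+m. \tag{3.5}$$

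This holds for $k=0$. Assume it up to $k$. Each entry of $A^{k+1}$ is either $\pm1$ or $A^k_{ij}+\alpha x_i^Ty_j^k$. So it lies in $\mathcal O$, and $\bar A^{k+1}=\tilde A^{k+1}$.

*Step 1: the polar factorization can be reduced.* Let $\mathcal K$ be the space of complex $D\times K$ matrices that vanish on $\ker\tilde A^{k+1}$, and put $G=\beta X\tilde A^{k+1}$. The complex variety $\mathcal B_{\mathbb C}=\{B:B^TB=I\}$ is irreducible, because $SO(D,\mathbb C)$ acts transitively on it. The map $X\mapsto G$ is linear over $\mathbb F$ and onto $\mathcal K$. So by (3.5), $(\bar B^k,G)$ is a generic point of $\mathcal B_{\mathbb C}\times\mathcal K$.

By (R), there is a matrix $\Lambda\succeq0$ with distinct eigenvalues and kernel $\ker\tilde A^{k+1}$. For $B\in\mathcal B$ we have $B\Lambda\in\mathcal K$, and $B+B\Lambda$ has distinct nonzero singular values. Put $W=(M^k)^TM^k$. Since $\bar M^k=\bar B^k+G$, genericity implies that $\det W$ and the discriminant of the characteristic polynomial of $W$ have nonzero residues. They are therefore units of $\mathcal O$.

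The singular values $\sigma_l$ of $M^k$ are integral over $\mathcal O$, so they belong to $\mathcal O$. It follows that all $\sigma_l$ and all $\sigma_l^2-\sigma_j^2$ with $j\ne l$ are units. In particular, $M^k$ has full column rank, and

$$(P^k)^{\pm1}=\sum_l\sigma_l^{\pm1}\prod_{j\ne l}\frac{W-\sigma_j^2I}{\sigma_l^2-\sigma_j^2}$$

has entries in $\mathcal O$. So does $B^{k+1}$, and $\bar B^k+G=\bar B^{k+1}\bar P^k$.

*Step 2: the reduced step preserves genericity.* Reduction need not preserve positivity, so we treat all symmetric factors at once. Let

$$\mathcal V=\{(B,B',P):\ B,B'\in\mathcal B_{\mathbb C},\ P=P^T,\ B'P-B\in\mathcal K\}.$$

If $K=1$ and $\tilde A^{k+1}=0$, then $\bar B^{k+1}=\pm\bar B^k$, and (3.5) follows. In all other cases, we claim that $\mathcal V$ is irreducible of dimension $m+\dim\mathcal K$.

This is clear if $\tilde A^{k+1}$ has rank $K$, since the last constraint is then vacuous. Otherwise $K\ge2$, and the kernel is spanned by a real unit vector $v$. The constraint reads $Bv=B'Pv$. So $\mathcal V$ is a fiber bundle over $\mathcal B_{\mathbb C}\times\{P=P^T:(Pv)^TPv=1\}$, whose fiber is the variety of orthonormal $(K-1)$-frames in $\mathbb C^{D-1}$. Base and fiber are connected complex manifolds, since $2\le K<D$. Their dimensions add up to

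$$\big(m+K(K+1)/2-1\big)+(m-D+1)=m+D(K-1),$$

which proves the claim.

The triple $(\bar B^k,\bar B^{k+1},\bar P^k)$ generates a field containing $\bar B^k$ and $G$, so it is a generic point of $\mathcal V$. The map $\pi(B,B',P)=(B',B'P-B)$ has injective differential at $(B,B,I)\in\mathcal V$. Indeed, a kernel vector has $\dot B'=0$ and $\dot B=B\dot P$, so $\dot B$ is both tangent and normal, and $\dot P=0$. Thus $\pi$ has an isolated point in one fiber, and it is generically finite by the fiber dimension theorem.

Hence $\bar B^k$ is algebraic over $\mathbb F(\bar B^{k+1},G)\subseteq\mathbb F(\bar B^{k+1},X)$. This proves (3.5) for $k+1$.

*Step 3: the clipped samples make $F^k$ generic.* We have $\bar F^k=X\tilde A^k$. The rows of $\tilde A^k$ outside $\mathcal I$ span $\mathbb R^K$, so the $\mathbb F$-linear map $X\mapsto(X_{\mathcal I},X\tilde A^k)$ is onto. By (3.5), the tuple $(X_{\mathcal I},\bar F^k,\bar B^k)$ has $D|\mathcal I|+DK+m$ coordinates that are algebraically independent over $\mathbb F$.

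The same coordinates of $(X_{\mathcal I},F^k,B^k)$ are independent over $\mathbb F(\alpha)$. Otherwise, we could scale a relation so that its coefficients lie in $\mathbb F[\alpha]$ and are not all divisible by $\alpha$. Its reduction would be a nontrivial relation over $\mathbb F$. ∎

We can now state the main result.

**Theorem 3.7.** *Let $1\le K<D$, and consider Algorithm 1.*

**(a)** *Under (3.1), the iterates converge to a critical point $(A^*,B^*)$ for every $X$ and every initial point.*

**(b)** *The convergence in (a) is linear for every $X$ if $K=1$, and for almost every spread $X$ if $K\ge2$. The exceptional set does not depend on the parameters or on the initial point.*

**(c)** *Fix $\beta,\theta,A^0,B^0$, and fix $\alpha$ outside the countable set of numbers algebraic over $\mathbb F$. For almost every spread $X$, if (3.1) and one of (C1)–(C3) hold, then:*

1. *$A^k=A^*=\operatorname{sgn}(X^TB^*)\in\{\pm1\}^{N\times K}$ for all large $k$. Moreover, $\sigma:=\sigma_{\min}(XA^*)>0$ and $B^*=\operatorname{polar}(XA^*)$.*
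2. *$B^*$ is a strict local maximizer of (1.1). For all $B\in\mathcal B$ near $B^*$,*
$$\|X^TB\|_1\le\|X^TB^*\|_1-\tfrac\sigma2\|B-B^*\|_F^2.$$
3. *$\limsup_k\|B^k-B^*\|_F^{1/k}\le1/(1+\beta\sigma)$.*

*In (c), it suffices that the run converges and satisfies (R), in place of (3.1) and (C1)–(C3).*

*Proof.* Parts (a) and (b) follow from Lemmas 3.1–3.3. For (c), Lemmas 3.1 and 3.4 show that it is enough to treat convergent runs satisfying (R). Their limits are critical by (3.3).

Let $B^0$ vary for the moment. Let $\mathcal E$ be the set of pairs $(X,B^0)$, with $X$ spread, that admit such a run whose limit violates "$Z=\emptyset$ and $S\succ0$". We show that $\mathcal E$ is null.

We use the center-stable manifold theorem in the following form ([7, Theorem 5.1]; see [13, Theorem 5]). If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than $1$, then the orbits that stay in a suitable neighborhood of that point lie in a null set. Countably many such neighborhoods cover all such fixed points of $\Phi_Z$. So there is a null set $\mathcal W_Z$ that contains a tail of every orbit converging to one of them.

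Let $\Gamma_{Z,k}(X,B^0)=(X_{\mathcal I},F^k,B^k)$, defined where $M^0,\dots,M^{k-1}$ have full column rank. This map is semialgebraic over $\mathbb F(\alpha)$. Let $U_{Z,k}$ be the open set of points near which it is a $C^1$ submersion. The points of its domain near which it is not defined and $C^1$ form a set of lower dimension, and so do its critical values. Both sets are semialgebraic over $\mathbb F(\alpha)$ (see [5]). Hence neither contains a point of maximal transcendence degree.

Almost every $(X,B^0)$ has maximal transcendence degree over $\mathbb F(\alpha)$, because that field is countable. Take such a pair in $\mathcal E$, with $X$ outside the null sets of Lemma 3.2. By Lemma 3.5, $\Gamma_{Z,k}(X,B^0)\in\mathcal W_Z$ for large $k$. Since $X$ is spread, the rows of $A^k$ outside $\mathcal I$ are then sign vectors spanning $\mathbb R^K$. By Lemma 3.6, the image has maximal transcendence degree, so $(X,B^0)\in U_{Z,k}$. Up to a null set, we therefore have

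$$\mathcal E\subseteq\bigcup_{Z,k}\big(U_{Z,k}\cap\Gamma_{Z,k}^{-1}(\mathcal W_Z)\big).$$

Preimages of null sets under submersions are null, so $\mathcal E$ is null.

The set $\mathcal E$ is invariant under $(X,B^0)\mapsto(QX,QB^0)$ for orthogonal $Q$, and this group acts transitively on $\mathcal B$. Thus all slices of $\mathcal E$ with fixed $B^0$ are isometric. By Fubini's theorem one of them is null, so all of them are.

Outside $\mathcal E$, we have $Z=\emptyset$ and $XA^*=B^*S$ with $S\succ0$. This gives item 1, with $\sigma=\lambda_{\min}(S)$. Near $B^*$ we have $\|X^TB\|_1=\langle B^*S,B\rangle$, so (2.2) gives item 2. Finally, $B^{k+1}=\operatorname{polar}(B^k+\beta XA^*)$ for large $k$. The derivative of this map at $B^*$ is $\mathcal P^{-1}$, whose norm is at most $1/(1+\beta\sigma)$. This gives item 3. ∎

Part (c) also covers the data-dependent choice $A^0=\operatorname{sgn}(X^TB^0)$, since it takes only finitely many values.

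## 4. SCOPE AND SHARPNESS OF THE RESULTS

### 4.1. Random Data Are Spread

The next result shows that a Gaussian sample of size of order $\sqrt\kappa\,DK\log(\kappa D)$ is spread with high probability, where $\kappa$ bounds the condition number of the covariance.

**Proposition 4.1.** *Let the $x_i$ be independent $\mathcal N(0,\Sigma)$ vectors, with $I\preceq\Sigma\preceq\kappa I$ and $N\ge400\sqrt\kappa$. Put $\mu=1/(50K\sqrt\kappa)$. Then $X$ fails to be $\mu$-spread with probability at most*

$$2^{1+K^2-N/(100\sqrt\kappa)}(2N+1)^{2K(D+1)}.$$

*Proof.* For $Y\in\mathcal Y$ and a proper subspace $W\subset\mathbb R^K$ spanned by sign vectors (possibly $W=\{0\}$), let

$$R_{Y,W}=\{x:\ \min_j|y_j^Tx|\ge\mu,\ \operatorname{sgn}(Y^Tx)\notin W\}.$$

If the sample meets all these sets, then $X$ is $\mu$-spread.

The covariance of $g=Y^Tx$ lies between $I$ and $9\kappa I$. Choose $j$ with $e_j\notin W$. Given the other coordinates of $g$, at least one sign of $g_j$ puts $\operatorname{sgn}g$ outside $W$. The conditional variance of $g_j$ is at least $1$. Its conditional mean lies in $[-1,1]$ with probability at least $1/(4\sqrt\kappa)$, and each sign then has conditional probability at least $0.15$. Also, $\Pr(\min_j|g_j|<\mu)\le0.8K\mu$. Hence $R_{Y,W}$ has probability at least $\epsilon:=1/(50\sqrt\kappa)$.

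There are at most $2^{K^2}$ choices of $W$, and each set is determined by $W$ and $2K$ half-spaces. So the family has at most $T=2^{K^2}(2N+1)^{2K(D+1)}$ traces on any $2N$ points. For $N\ge8/\epsilon$, the $\epsilon$-net inequality [2] bounds the probability of missing some member by $2T\,2^{-\epsilon N/2}$. ∎

### 4.2. Convergence to a Non-Maximizer on Exceptional Data

Let $K=1$, $x_1=(1,0)^T$, and $x_2=(-1,1)^T$. These data are spread. Take any $\alpha>0$ and $\theta\beta\le1$, which includes the range of [17]. Start from $A^0=(1,1)^T$ and $B^0=(\sin\varphi_0,\cos\varphi_0)^T$, with $0<\varphi_0<\pi/4$.

While $A^k=A^0$, we have $XA^k=e_2$. So the angle $\varphi_k$ of $B^k$ decreases, and $\sin\varphi_{k-1}\le(1+\beta)\sin\varphi_k$. It follows that $x_1^TY^k\ge(1-\theta\beta)\sin\varphi_k\ge0$ and $x_2^TY^k>0$. Hence $A^k$ never changes, and $B^k\to e_2$.

At a small angle $\varphi<0$, the objective equals $\cos\varphi+2|\sin\varphi|>1=\|X^Te_2\|_1$. Thus an open set of starting points $B^0$ leads to a point that is not a local maximizer. Choosing $B^0$ at random therefore cannot replace "almost every $X$" in Theorem 3.7(c).

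### 4.3. Sublinear Convergence on Exceptional Data

Near a critical point, we call *unclipped APAM* the iteration in which Step 2 is replaced by $A^{k+1}=A^k+\alpha(X^TY^k)_Z$. For orbits in $\mathcal M$ that stay close to the critical point and inside $\mathcal A\times\mathcal B$, it agrees with APAM.

**Lemma 4.2 (Slow Orbits).** *Let $(A^*,B^*)$ be critical with $S\succeq0$, and let $d\ge2$. Assume the following.*

1. *The map $g(B)=(X^TB)_Z$ from $\mathcal B$ to $\mathbb R^Z$ is a submersion at $B^*$.*
2. *Near $B^*$ in $\mathcal B$, the system $g(B)=0$, $(B-B^*)S=0$ reduces to $s^d=0$ after all variables but one are eliminated by the implicit function theorem.*

*Then, for all $\alpha,\beta,\theta$, unclipped APAM has orbits in $\mathcal M$ that stay arbitrarily close to $(A^*,B^*)$ and satisfy*

$$(A^k,B^k)=(A^*,B^*+s_kV_0)+O(s_k^2),\qquad\nabla H(A^k,B^k)=O(s_k^{2d-1}).$$

*Here $V_0\ne0$, $V_0S=0$, and $s_k\asymp k^{-1/(2d-2)}$.*

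*Proof. Normal form.* By the assumptions, the manifold $\{g=0\}$ has analytic coordinates $(s,\eta)$ in which the entries of $(B-B^*)S^{1/2}$ generate the ideal $(s^d,\eta)$. By (2.2), on this manifold we have $\operatorname{tr}S-\langle XA^*,B\rangle\asymp s^{2d}+\|\eta\|^2$.

On $\mathcal M$ we have $H=\langle XA^*,B\rangle+\langle A-A^*,g\rangle$. Use $(g,s,\eta)$ as coordinates on $\mathcal B$, absorb the terms divisible by entries of $g$ into $A$, and apply the Morse lemma with parameters to $\eta$. This gives coordinates $(s,\xi)$ in which

$$H=H(A^*,B^*)-s^{2d}+Q(\xi),$$

where $Q$ is a nonsingular quadratic form. By assumption 2, there is a tangent $V_0\ne0$ with $V_0S=0$ and $(X^TV_0)_Z=0$. By (2.1), $v=(0,V_0)$ spans the kernel of the Hessian. We scale it so that $v=\partial_s$.

*The iteration map.* Put $\hat A^k=A^k-\alpha\theta g(B^{k-1})$. Then $z^k=(\hat A^k,B^k)$ is an orbit of

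$$\phi(\hat A,B)=\Big(\hat A+\alpha g(B),\ \operatorname{polar}\big(B+\beta X\hat A+\alpha\beta(1+\theta)Xg(B)\big)\Big).$$

Every nearby $z^0$ arises from a start with $B^{-1}=B^0$. Split $X\hat A$ into its tangent and normal parts at $B$, and use $\operatorname{polar}(BP)=B$ for $P\succ0$. In a chart at the critical point, this gives

$$\phi(z)-z=\mathcal T\nabla H(z)+o(\|\nabla H(z)\|),\qquad \mathcal T(E,V)=\big(\alpha E,\ \beta\mathcal P^{-1}(V+\alpha(1+\theta)\Pi(XE))\big).$$

The operator $\mathcal T$ is invertible. Since $\mathcal PV_0=V_0$ and $(X^TV_0)_Z=0$, we have $\langle v,\mathcal T\,\cdot\rangle=\beta\langle v,\cdot\rangle$. So $v$ spans the kernel of $D\phi-\mathrm{Id}=\mathcal T\nabla^2H$ and is orthogonal to its range. Hence $1$ is a simple eigenvalue of $D\phi$.

For any other eigenvalue $\lambda$, the operator (3.4) has a complex kernel vector. Pairing with that vector gives

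$$(\lambda-1)(p\lambda-1)-r\big((1+\theta)\lambda-\theta\big)=0\qquad\text{for some }p\ge1,\ r\ge0.$$

This quadratic is positive at $0$ and nonpositive at $1$, so its roots are real and positive. Thus $D\phi$ is invertible and has no other eigenvalue on the unit circle.

*Motion on the center manifold.* The center manifold theorem [16] now provides a locally invariant $C^2$ curve tangent to $v$. On this curve, $\phi(z)-z=(v+o(1))\Delta s$, where $\Delta s$ is the change in $s$. In particular, $\|\nabla H\|\asymp|\Delta s|$. Pairing the expansion of $\phi(z)-z$ with $v$ gives

$$\|V_0\|_F^2\,\Delta s=-2d\beta s^{2d-1}+o(|\Delta s|).$$

So $s_{k+1}=s_k-(c+o(1))s_k^{2d-1}$ with $c>0$. For small $s_0>0$, the sequence decreases and $s_k\asymp k^{-1/(2d-2)}$. Since $A^k-\hat A^k=O(s_k^{2d-1})$, the stated estimates follow. ∎

**Proposition 4.3.** *In each case below there is a data matrix such that, for all $\alpha,\beta,\theta$, some run of APAM converges at the stated rate.*

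**(a)** *For any $2\le K<D$: $\|B^k-B^*\|_F\asymp k^{-1/2}$.*

**(b)** *For $K=3n$ and $D=5n$, with $X$ spread: $\|B^k-B^*\|_F\asymp k^{-1/(2^{n+1}-2)}$.*

*Proof of (a).* First let $K=2$ and $D=3$, with $x_1=(1,1,0)^T$ and $x_2=(2,-1,0)^T$. Write $B=[u+w,\ u-w]/\sqrt2$ with $u,w$ orthonormal. Let $A^*$ be the all-ones matrix, and let $B^*$ correspond to $(u,w)=(e_1,e_2)$. This point is critical, with $Z=\{(1,2)\}$ and $S=\frac3{\sqrt2}\mathbf 1\mathbf 1^T$.

Rotation in the $(e_1,e_2)$-plane changes $g$ at a nonzero rate. The equation $(B-B^*)S=0$ means $u=e_1$ and $w=(0,\cos s,\sin s)^T$, and then $x_1^Tb_2=(1-\cos s)/\sqrt2$. So Lemma 4.2 applies with $d=2$.

We must check that $a=A_{12}-1$ is negative along the orbit. Put $s=w_3$. Then $a=O(s^2)$, $u=e_1+O(s^2)$, and $w=e_2+se_3+O(s^2)$. Orthonormality gives $u_1=1+O(s^4)$, $w_1=-u_2+O(s^3)$, and $w_2=1-s^2/2+O(s^3)$.

The gradient of $H=3\sqrt2\,u_1+a\,x_1^T(u-w)/\sqrt2$ is $O(s^3)$. Differentiating in $a$, and then along the rotation, yields

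$$2u_2+s^2/2=O(s^3),\qquad a=3u_2+O(s^3).$$

Thus $a=-\frac34s^2+O(s^3)<0$, as required.

For larger $K$ and $D$, take the direct sums of $X$, $A^0$, and $B^0$ with $I_{K-2}$, and append zero rows to $X$ and $B^0$. APAM preserves this block structure. ∎

*Proof of (b).* We use repeated squaring, the classical device for producing large Łojasiewicz exponents. Decompose $\mathbb R^D$ orthogonally as $\mathbb R^{3n}\oplus E_1\oplus\dots\oplus E_n$, where each $E_l$ is a plane. Choose $u_{l,1},u_{l,2},u_{l,3}\in E_l$ with Gram matrix $I-\frac13\mathbf 1\mathbf 1^T$. Choose a basis $\{o_l,p_l,q_l\}_{l\le n}$ of $\mathbb R^{3n}$ with squared norms $1/2$, whose only other nonzero inner products are

$$\langle o_l,q_{l+1}\rangle=\langle p_l,o_{l+1}\rangle=-\langle o_l,o_{l+1}\rangle=\tfrac1{10}.$$

Such a basis exists because its Gram matrix is strictly diagonally dominant.

The vectors $b^*_{l,r}=(o_l+p_l)/\sqrt3+u_{l,r}$ are orthonormal, and we take them as the columns of $B^*$. Let $S\succeq0$ be block diagonal with $n$ blocks $\frac32(I-\frac13\mathbf 1\mathbf 1^T)$. Define

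$$V_l=\operatorname{span}\{o_l/\sqrt3+u_{l,1},\,p_l,\,q_l\}+\sum_{j\ne l}E_j\quad(l<n),\qquad V_n=\operatorname{span}\{b^*_{n,1},\,q_n\}+\sum_{j\ne n}E_j.$$

The only column of $B^*$ that lies in $V_l$ is $b^*_{l,1}$.

*The data.* We use three groups of samples.

- For each $l$, take a basis of $V_l^\perp$ whose members are orthogonal to no column of $B^*$ other than $b^*_{l,1}$.
- Take a spread set of samples, none orthogonal to a column of $B^*$. It exists by Proposition 4.1.
- For each $\omega\in\{\pm1\}^K$, take $x_\omega=B^*h_\omega$, where $(h_\omega)_j=2^{-K}\omega_j\prod_{i\ne j}(1+S_{ji}\omega_j\omega_i)$.

We have $\operatorname{sgn}h_\omega=\omega$ and $\sum_\omega x_\omega\omega^T=B^*S$. Scale the first two groups by a small factor, and let $R$ be the sum of $x\operatorname{sgn}(x^TB^*)$ over them. Subtract $2^{-K}R\omega$ from each $x_\omega$. This changes no signs if the factor is small enough.

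The resulting $X$ is spread, and $A^*=\operatorname{sgn}(X^TB^*)$ satisfies $XA^*=B^*S$. The equation $g(B)=0$ says exactly that $b_{l,1}\in V_l$ for all $l$. Since $A^*=0$ on $Z$, nearby unclipped orbits are runs of APAM.

*Assumption 1.* A linear dependence among the differentials of the entries of $g$ gives a normal vector $B^*\Lambda$, with $\Lambda$ symmetric. Its column $(l,1)$ lies in $V_l^\perp$ for each $l$, and its other columns vanish. By symmetry of $\Lambda$, column $(l,1)$ is a combination of the vectors $b^*_{j,1}$. It is orthogonal to $u_{j,1}\in V_l$ for $j\ne l$, and to $b^*_{l,1}\in V_l$, so it is zero. The dependence is therefore trivial.

*Assumption 2.* The equation $(B-B^*)S=0$ says that $b_{l,r}=w_l/\sqrt3+u_{l,r}$ for some vectors $w_l$. Then $B\in\mathcal B$ says that the $w_l$ lie in $\mathbb R^{3n}$ and are orthonormal. The equation $g(B)=0$ says that $w_l=o_l+c_lp_l+t_lq_l$ with $c_n=1$. After these linear eliminations, the remaining equations are

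$$c_l^2+t_l^2=1,\quad t_{l+1}=1-c_l\quad(l<n),\qquad t_n^2=0.$$

Near $B^*$, the first two give $t_{l+1}=t_l^2/2+O(t_l^4)$. The last equation then becomes $t_1^{2^n}=0$, up to a nonvanishing factor. Lemma 4.2 applies with $d=2^n$. ∎

## 5. CONCLUSIONS

We strengthened the critical-point guarantee for APAM to linear convergence to a strict local maximizer, for almost all spread data and under explicit step-size conditions. We also answered the rate question of [17]. APAM converges linearly for all data exactly when $K=1$, it converges linearly on generic spread data for every $K$, and its worst-case exponent can be exponentially small in $K$.

Two cases remain open. We do not know whether Theorem 3.7(c) holds without condition (R) when $K\ge3$, or whether parts (b) and (c) extend to almost all data that are not spread.
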